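# The Short Side of the Learning Error under Long-Range Dependence: Lower Tails of Hermite Distributions and a One-Sided Strassen Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When weighted empirical risk minimization is applied to long-memory Gaussian-subordinated data and the loss gradient has even chaos rank $m$, the iterated-logarithm cluster set of the error lies on one side of the target. We determine how far the learner errs on the other side. If the covariance decays with exponent $\alpha<1/m$, the usual factor $(\log\log n)^{m/2}$ is replaced by $(\log\log n)^{\alpha m/2}$. We identify the sharp constant and the functional cluster set, which is unbounded. The constant depends explicitly on the weight exponent and is smallest for uniform weights. The main step is a lower-tail theorem for Hermite distributions of every even order. At Hurst index $H$, the lower tail is at most $\exp(-cx^{1/(1-H)})$ for all $x>0$, with a constant $c$ that is asymptotically exact. The proof uses reflection positivity and a reverse Cauchy–Schwarz inequality.

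## 1. Introduction

A model fitted to a strongly dependent time series need not err symmetrically. Moldavskaya (2026b) studied weighted empirical risk minimization (ERM) for data generated by a Gaussian sequence whose covariance $\rho$ is regularly varying with index $-\alpha$. The sample weights are $a_t=t^{-\kappa}L_a(t)$. If the loss gradient has chaos rank $m<1/\alpha$, the largest recurrent errors have order $\rho(n)^{m/2}(\log\log n)^{m/2}$.

For even $m$, Remark 4.4 of that paper shows that the cluster set on this scale is a segment with one endpoint at zero. The least-squares coefficient of a one-step predictor, for example, overshoots on this scale but does not undershoot. We call the missing direction the *short side*. Our question is how large the errors on the short side are, and how the weights affect them.

Earlier laws of the iterated logarithm (LIL) do not answer this. The functional laws of Mori and Oodaira (1986, 1987), and their weighted extension by Moldavskaya (2026a), describe excursions produced by a Cameron–Martin shift of the Gaussian input. An even power of a shift is nonnegative, so these laws give only the value zero on the short side.

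The same gap occurs for the limiting Hermite distributions. Their logarithmic right tail has order $x^{2/m}$; see Moldavskaya (2026d, Proposition 3.3). At even order, the chaos large-deviation principle used there says only that the left tail is lighter. At order two, Veillette and Taqqu (2013) proved a sub-Gaussian left-tail bound, and Moldavskaya (2026c, proof of Proposition 3.1) noted superexponential decay for power weights. At that order the variable is a series of independent chi-square terms, so its logarithmic left tail can be computed from eigenvalue asymptotics. There is no such diagonalization for $m\ge4$, and we know of no earlier determination of the tail exponent in that case.

Let $m$ be even, and put
$$\beta:=\alpha m/2\in(0,\tfrac12),\qquad H:=1-\beta .$$
The main results are as follows.

1. Let $Z(w)$ be the integral of a weight $w\ge0$ against the Hermite process of order $m$ and Hurst index $H$. There is a constant $\lambda_{m,\alpha}\in(0,\infty)$ such that
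$$\mathbb P\bigl(Z(w)\le-\lambda_{m,\alpha}\|w\|_{L^{1/H}}\,y^{1-H}\bigr)\le e^{-y}\qquad\text{for all }y>0 .$$
For each nonzero compactly supported $w$, the left side is $e^{-y(1+o(1))}$ as $y\to\infty$ (Corollary 3.5).

2. Let $q_0$ be the leading direction of the error, defined in Section 2, and let $e^\top q_0=-1$. Then, almost surely,
$$\liminf_{n\to\infty}\frac{e^\top(\widehat\theta_n-\theta_0)}{\rho(n)^{m/2}(\log\log n)^{\alpha m/2}}=-\lambda_{m,\alpha}\,\frac{1-\kappa}{(1-\kappa/H)^{H}}$$
(Theorem 5.2).

3. On this scale the learning trajectory obeys a one-sided Strassen law. Motion toward the short side is constrained by an $L^{2/(\alpha m)}$ ball, and motion in the other direction is unconstrained (Theorem 6.2).

4. At every even rank, $\kappa=0$ is the unique optimal exponent for the short side. At rank two all constants are given in closed form (Section 7).

The method comes from constructive field theory. We treat $\log\mathbb Ee^{-Z(w)}$ as the free energy of a Wick-ordered $\phi^m$ model with covariance $|x-y|^{-\alpha}$. Its finiteness is proved by the variational method of Barashkov and Gubinelli (2020). The existence of the pressure, the upper bound and the comparison of covariances follow ideas of Guerra (1972) and Guerra, Rosen and Simon (1975). Reflection positivity for power-law kernels was exploited by Fröhlich, Israel, Lieb and Simon (1978).

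For the matching lower bound we must join intervals that carry different weights, although the field has no exponential mixing. We do this with a reverse Cauchy–Schwarz inequality (Lemma 3.2). It is in the spirit of reverse hypercontractivity (Borell, 1982), and its proof combines semiconvexity with stochastic drifts, as in Eldan and Lee (2018). The cluster set has the form found by Wichura (1974) for independent summands attracted to a completely asymmetric stable law.

Section 2 gives the model. Section 3 proves the lower-tail theorem, and Section 4 connects it to ERM. Sections 5 and 6 prove the endpoint and functional laws. Sections 7 and 8 treat weighting and examples, and Section 9 discusses the scope.

## 2. Weighted empirical risk minimization for long-memory data

### 2.1. Learning model

Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary sequence of jointly Gaussian standard variables with covariance $\rho$. Fix $r\ge0$ and put $\mathbf X_t=(X_t,\dots,X_{t-r})$. Each observation is a fixed function of $\mathbf X_t$, so we write the loss as $\ell(\theta;\mathbf X_t)$, with $\theta\in\Theta\subset\mathbb R^p$.

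The target $\theta_0$ minimizes $R(\theta)=\mathbb E\ell(\theta;\mathbf X_0)$. The estimator $\widehat\theta_n$ is a measurable minimizer of $\sum_{t=r+1}^na_t\ell(\theta;\mathbf X_t)$. Put $W_n=\sum_{t=r+1}^na_t$ and $\Delta_n=\widehat\theta_n-\theta_0$.

The score is $g_t=\nabla\ell(\theta_0;\mathbf X_t)$, and $m$ is the order of its first nonzero Wiener chaos. That component is a finite sum of Wick products,
$$\sum_{\mathbf j\in\{0,\dots,r\}^m}b_{\mathbf j}\,{:}X_{t-j_1}\cdots X_{t-j_m}{:}\,,\qquad b_{\mathbf j}\in\mathbb R^p .$$
With $H_m$ the monic Hermite polynomial, define
$$\mathcal J=\sum_{\mathbf j}b_{\mathbf j},\quad V=\nabla^2R(\theta_0),\quad q_0=V^{-1}\mathcal J,\quad S_n=\sum_{t=r+1}^na_tg_t,\quad T_n=\sum_{t=1}^na_tH_m(X_t).$$

### 2.2. Assumptions

**(P1) Long memory.** $\rho(h)\sim ch^{-\alpha}L_0(h)$, with $c>0$, $0<\alpha<1$ and $L_0$ positive and slowly varying.

**(P2) Even rank.** The rank $m\ge2$ is even, $\alpha m<1$, and $\mathcal J\ne0$.

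**(P3) Weights.** $a_t=t^{-\kappa}L_a(t)>0$, with $L_a$ slowly varying and $2\kappa+\alpha m<1$.

**(P4) Spectrum.** $\rho(h)=\int_{-\pi}^{\pi}e^{ih\omega}f(\omega)\,d\omega$. The density $f$ is bounded outside every neighborhood of zero, and $f(\omega)\sim(c/c_\alpha)|\omega|^{\alpha-1}L_0(1/|\omega|)$ at zero, where $c_\alpha=2\Gamma(\alpha)\cos(\pi\alpha/2)$.

**(P5) Slow variation.** $L_0(xy)/L_0(x)\to1$ as $x\to\infty$, uniformly for $1\le y\le\log\log x$.

**(L1) Identifiability.** $\Theta$ is compact and $\theta_0$ is an interior point. Outside each neighborhood of $\theta_0$, the infimum of $R$ exceeds $R(\theta_0)$.

**(L2) Smoothness.** On an open neighborhood $\Theta_0\subset\Theta$ of $\theta_0$, the loss is almost surely $C^2$, and its first two derivatives commute with expectation.

**(L3) Envelope.** A square-integrable variable $\Xi(\mathbf X_0)$ bounds $|\ell|$ and the Lipschitz constant of $\ell$ on $\Theta$. On $\Theta_0$ it also bounds $\|\nabla\ell\|$, $\|\nabla^2\ell\|$ and the Lipschitz constant of $\nabla^2\ell$.

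**(L4) Curvature.** $V$ is positive definite.

These assumptions are in force from Section 4 onward. Apart from the parity of $m$, only (P5) is additional to Moldavskaya (2026b), and we do not need the differentiability conditions on $f$ and $L_a$ imposed there. Condition (P5) holds for constants, powers of logarithms, and $\exp((\log x)^b)$ with $b<1$. In particular, it holds for fractional Gaussian noise and FARIMA sequences.

### 2.3. Results used

We use four known facts. Constants $C,c'>0$ may change from line to line.

**(F1)** Almost surely $\Delta_n\to0$, and $\Delta_n=-W_n^{-1}\overline V_n^{-1}S_n$ for large $n$, where
$$\overline V_n=\int_0^1W_n^{-1}\sum_{t=r+1}^na_t\nabla^2\ell(\theta_0+u\Delta_n;\mathbf X_t)\,du\longrightarrow V$$
(Moldavskaya, 2026b, Proposition 4.1).

**(F2)** If $F(\mathbf X_0)\in L^2$ has no chaos component of order less than $k$, then $\operatorname{Cov}(F(\mathbf X_0),F(\mathbf X_h))=O(|\rho(h)|^k)$ (Arcones, 1994, Lemma 1).

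**(F3)** If $Y$ belongs to the $k$th chaos, then $\|Y\|_q\le C_{k,q}\|Y\|_2$ for $q<\infty$, and $\mathbb P(|Y|>x\|Y\|_2)\le C\exp(-c'x^{2/k})$ (Janson, 1997, Chapters 5–6).

**(F4)** Let $B$ be Brownian motion in $\mathbb R^d$ and let $\psi$ be bounded and measurable. Then
$$\log\mathbb Ee^{\psi(B_1)}=\sup_u\mathbb E\Bigl[\psi\Bigl(B_1+\int_0^1u_s\,ds\Bigr)-\frac12\int_0^1|u_s|^2ds\Bigr],$$
where the supremum is over progressively measurable $u$ (Boué and Dupuis, 1998).

## 3. The lower tail of even Hermite integrals

This section assumes only that $m\ge2$ is even and $0<\alpha<1/m$. We write $\|w\|$ for the $L^{1/H}(\mathbb R)$ norm of a weight function. All weight functions have compact support.

### 3.1. Wick powers and stability

Let $f_0(\xi)=c_\alpha^{-1}|\xi|^{\alpha-1}$ and $\widehat w(\xi)=\int w(x)e^{ix\xi}dx$. Let $I_k$ be the multiple integral with respect to Hermitian Gaussian white noise on $\mathbb R$. For even measurable $\sigma:\mathbb R\to[\frac12,2]$ and $1\le k\le m$, put
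$$Z_k^\sigma(w)=I_k\Bigl(\widehat w(\xi_1+\dots+\xi_k)\prod_{i=1}^k\sqrt{\sigma(\xi_i)f_0(\xi_i)}\Bigr),\qquad Z_0^\sigma(w)=\int w .$$
These are the Wick powers of the generalized Gaussian field with spectral density $\sigma f_0$ (Dobrushin, 1979). We omit $\sigma$ when $\sigma\equiv1$, omit $k$ when $k=m$, and write $\phi=Z_1$. Then
$$\mathbb EZ_k(w)^2=k!\iint w(x)w(y)|x-y|^{-\alpha k}\,dx\,dy .$$
By the Hardy–Littlewood–Sobolev inequality, $\mathbb EZ(w)^2\le C\|w\|^2$. The law of $Z$ is invariant under translations and reflections. The process $t\mapsto Z(\mathbf 1_{[0,t]})$ is the $H$-self-similar Hermite process, up to a constant factor.

For a function $h$, let $h_j$ be its average over the dyadic intervals of length $2^{-j}$. Define the step function $\phi_j$ in the same way. For every step function $w$,
$$\int w\,{:}\phi_J^m{:}\,dx\longrightarrow Z(w)\quad\text{in }L^2\text{ as }J\to\infty. \tag{3.1}$$
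Indeed, the relevant second moments are $m!\iint w(x)w(y)k(x,y)^m\,dx\,dy$, where $k$ is $|x-y|^{-\alpha}$ averaged in neither, one or both variables. These averages converge in $L^m_{\rm loc}$ because $\alpha m<1$.

For $w\ge0$ and $L\ge0$ define
$$\mathcal F(w)=\log\mathbb Ee^{-Z(w)},\qquad G(L)=\mathcal F(\mathbf 1_{[0,L]}).$$
The functional $\mathcal F$ is convex and nonnegative, and it vanishes at zero. Self-similarity gives
$$\mathcal F(s\mathbf 1_A)=G(s^{1/H}|A|) \tag{3.2}$$
for every interval $A$ and $s\ge0$. In particular, $G$ is nondecreasing.

**Lemma 3.1 (Stability).** $G(L)\le CL$ for all integers $L\ge1$.

*Proof.* All integrals are over $[0,L]$, and all constants are independent of $L$ and $J$. Write $\phi_J=\mathsf T\mathbf z$ on $[0,L]$, where $\mathbf z$ is a finite-dimensional standard Gaussian vector and $\mathsf T$ is linear. The polynomial $U(\mathbf z)=\int{:}\phi_J^m{:}$ is bounded below, since $m$ is even.

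Fix a vector $\mathbf v$, and put $h=\mathsf T\mathbf v$ and $\delta_j=h_j-h_{j-1}$ for $1\le j\le J$. The function $\delta_j$ is a combination of Haar functions of one generation. Two normalized Haar functions of that generation, $i$ cells apart, have interaction $O(2^{-(1-\alpha)j}(1+i)^{-2-\alpha})$ through the kernel $|x-y|^{-\alpha}$. This is summable in $i$, so $\mathbb E\phi(\delta_j)^2\le C2^{-(1-\alpha)j}\int\delta_j^2$. Also,
$$\int\delta_j^2=\int\delta_jh\le|\mathbf v|\,\bigl(\mathbb E\phi(\delta_j)^2\bigr)^{1/2}.$$
Therefore
$$2^{(1-\alpha)j}\int\delta_j^2\le C|\mathbf v|^2. \tag{3.3}$$

For $1\le k<m$ and $0\le j\le J$, let $Q_{k,j}=2^{-j\alpha k/2}({:}\phi_J^k{:})_j$. On a dyadic interval $A$ of length $2^{-j}$, Jensen's inequality gives
$$\mathbb EQ_{k,j}^2\le k!\,|A|^{\alpha k-2}\iint_{A^2}|x-y|^{-\alpha k}\,dx\,dy\le C.$$
By (F3), every moment of $Q_{k,j}$ is bounded uniformly. The same variance estimate gives $\mathbb E|U(\mathbf z)|\le CL^H\le CL$.

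Set $h_{-1}=0$. The binomial formula for Wick powers and telescoping yield
$$U(\mathbf z+\mathbf v)=U(\mathbf z)+\int h^m+\sum_{k=1}^{m-1}\binom mk\sum_{j=0}^J\int 2^{j\alpha k/2}Q_{k,j}\bigl(h_j^{m-k}-h_{j-1}^{m-k}\bigr).$$
For $j=0$, the last integrand is at most $\varepsilon h_0^m+C_\varepsilon|Q_{k,0}|^{m/k}$ in absolute value.

For $j\ge1$, put $\vartheta=k/(m-1)\in(0,1]$ and $M_j=|h_j|+|h_{j-1}|$. Since $m-k-\vartheta=m(1-\vartheta)$,
$$|h_j^{m-k}-h_{j-1}^{m-k}|\le m|\delta_j|^\vartheta M_j^{m(1-\vartheta)}.$$
Moreover, $\vartheta(1-\alpha)-\alpha k=\vartheta(1-\alpha m)>0$. Young's inequality with weights $\vartheta/2$, $\vartheta/2$ and $1-\vartheta$ therefore bounds the absolute value of the integrand by
$$2^{-j\vartheta(1-\alpha m)/2}\Bigl(C_\varepsilon|Q_{k,j}|^{2/\vartheta}+\varepsilon2^{(1-\alpha)j}\delta_j^2+\varepsilon M_j^m\Bigr).$$

Now use (3.3) and $\int M_j^m\le2^m\int h^m$, sum the geometric series, and choose $\varepsilon$ small. We obtain
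$$-U(\mathbf z+\mathbf v)-\tfrac12|\mathbf v|^2\le\mathcal R(\mathbf z)\qquad\text{for all }\mathbf z,\mathbf v,$$
where $\mathcal R\ge0$ and $\mathbb E\mathcal R(\mathbf z)\le CL$. Applying (F4) to the bounded function $\max(-U,0)$ gives $\log\mathbb Ee^{-U}\le CL$. The lemma follows from (3.1) and Fatou's lemma. ∎

By (3.2) and convexity, $\mathcal F(w)$ is finite for every nonnegative step function $w$.

### 3.2. Reflection inequalities

**Lemma 3.2 (Two-sided Cauchy–Schwarz inequality).** Let $\mathbf z,\mathbf z'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with symmetric cross-covariance $\mathsf A$, where $0\le\mathsf A\le\varrho I$ and $\varrho<1$. Write $\langle F_1,F_2\rangle=\mathbb EF_1(\mathbf z)F_2(\mathbf z')$. Suppose that $F_1,F_2>0$ have bounded logarithms and Gaussian mean one. Put
$$\Sigma=\log\langle F_1,F_1\rangle+\log\langle F_2,F_2\rangle,\qquad K=\frac2{1-\varrho}.$$
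Then $-K\Sigma\le\log\langle F_1,F_2\rangle\le\Sigma/2$.

*Proof.* Define $e^{\psi_i(x)}=\mathbb EF_i(\mathsf A^{1/2}x+(I-\mathsf A)^{1/2}\mathbf z)$. Then
$$\langle F_i,F_j\rangle=\mathbb Ee^{\psi_i(B_1)+\psi_j(B_1)},\qquad \mathbb Ee^{\psi_i(B_1)}=1.$$
The upper bound is the Cauchy–Schwarz inequality. By Jensen's inequality, the lower bound follows once we show, for $\psi=\psi_1$ and $\psi=\psi_2$, that
$$\mathbb E\psi(B_1)\ge-K\log\mathbb Ee^{2\psi(B_1)}. \tag{3.4}$$

Writing out the Gaussian density shows that $\psi(x)+\frac12x^\top\mathsf A(I-\mathsf A)^{-1}x$ is the logarithm of a Laplace transform, and hence convex. Thus
$$\psi(x)\ge2\psi(x+v)-\psi(x+2v)-\frac{\varrho}{1-\varrho}|v|^2. \tag{3.5}$$

Choose an $\varepsilon$-optimal drift $u$ for $\psi$ in (F4). Put $v=\int_0^1u_s\,ds$ and $E=\frac12\mathbb E\int_0^1|u_s|^2ds$. Then $\mathbb E\psi(B_1+v)\ge E-\varepsilon$ and $\mathbb E|v|^2\le2E$.

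Using the drift $u$ for $2\psi$ gives $E\le\log\mathbb Ee^{2\psi(B_1)}+2\varepsilon$. Using the drift $2u$ for $\psi$ gives $\mathbb E\psi(B_1+2v)\le4E$. Taking expectations in (3.5), we get
$$\mathbb E\psi(B_1)\ge2E-2\varepsilon-4E-\frac{2\varrho}{1-\varrho}E=-KE-2\varepsilon .$$
Letting $\varepsilon\downarrow0$ proves (3.4). ∎

From now on, $\varrho=\cos(\pi\alpha/2)$ and $K=2/(1-\varrho)$.

**Lemma 3.3 (Cutting and joining).** Let $w\ge0$ be a step function. Let $w_-$ and $w_+$ be its parts on the two sides of a point $a$, and let $w_\pm^*$ be their even extensions about $a$. Put $\Sigma=\sum_\pm[\mathcal F(w_\pm^*)-2\mathcal F(w_\pm)]$. Then
$$\mathcal F(w)\le\tfrac12\mathcal F(w_-^*)+\tfrac12\mathcal F(w_+^*), \tag{3.6}$$
$$\mathcal F(w)\ge\mathcal F(w_-)+\mathcal F(w_+)-K\Sigma. \tag{3.7}$$

*Proof.* We may take $a=0$. We first show that every real step function $u$ on $[0,\infty)$ satisfies
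$$0\le\iint\frac{u(x)u(y)}{(x+y)^\alpha}\,dx\,dy\le\varrho\iint\frac{u(x)u(y)}{|x-y|^\alpha}\,dx\,dy. \tag{3.8}$$
In terms of $e^{(1-\alpha/2)s}u(e^s)$, the two integrals are convolution forms with kernels $(2\cosh(s/2))^{-\alpha}$ and $|2\sinh(s/2)|^{-\alpha}$. With $z=\alpha/2+i\tau$, their Fourier transforms at $\tau$ are
$$\mathrm B(z,\bar z)=\frac{|\Gamma(z)|^2}{\Gamma(\alpha)},\qquad \mathrm B(z,1-\alpha)+\mathrm B(\bar z,1-\alpha)=\frac{|\Gamma(z)|^2}{\Gamma(\alpha)}\,\frac{\cosh\pi\tau}{\cos(\pi\alpha/2)}.$$
This proves (3.8).

Take an integer $L$ such that $w$ is supported in $[-L,L]$. Let $\mathbf z$ be an orthonormal basis of the span of the values of $\phi_J$ on $[0,L]$, and let $\mathbf z'$ be the same vector for the reflected field. By (3.8), Lemma 3.2 applies to this pair.

The variables $e^{-Z(w_+)}$ and $e^{-Z(w_-(-\cdot))}$ are square integrable. By (3.1), martingale convergence and truncation, they are $L^2$ limits, as $J\to\infty$, of positive functions of $\mathbf z$ with bounded logarithms. Divide these functions by their means and pass to the limit in Lemma 3.2. This gives
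$$-K\Sigma\le\mathcal F(w)-\mathcal F(w_-)-\mathcal F(w_+)\le\Sigma/2,$$
which is (3.6) and (3.7). ∎

### 3.3. The Laplace functional and the tail

**Theorem 3.4 (Sharp Laplace bound).** The limit $\mathfrak p=\mathfrak p_{m,\alpha}=\lim_{L\to\infty}G(L)/L$ exists in $(0,\infty)$. For every $0\le w\in L^{1/H}$,
$$\log\mathbb Ee^{-Z(w)}\le\mathfrak p\int w^{1/H}. \tag{3.9}$$
Suppose that $0\le w_n\to w$ in $L^{1/H}$, with supports in a fixed bounded interval, that $\sigma_n\to1$ uniformly, and that $N=N_n\to\infty$. Then
$$\frac1N\log\mathbb E\exp\bigl(-N^HZ^{\sigma_n}(w_n)\bigr)\longrightarrow\mathfrak p\int w^{1/H}. \tag{3.10}$$

*Proof.* **Step 1: the limit.** By (3.6), the sequence $G(0),G(1),\dots$ is convex. We have $G(0)=0$, and $G(1)>0$ by strict Jensen's inequality. Hence $G(j)/j$ increases to a positive limit, which is finite by Lemma 3.1. Monotonicity of $G$ extends the limit to real $L$.

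**Step 2: the upper bound.** For a step function $w\ge0$ supported in $[0,\infty)$, put $\mathcal N(w)=\frac12\mathcal F(w(|\cdot|))$. Cutting at zero in (3.6) gives $\mathcal F(w)\le\mathcal N(w)$.

Fix $s\ge0$ and $a>0$, and let $w^{(j)}=s\mathbf 1_{[0,ja)}+w(\cdot-ja)$. Cutting $w^{(j)}(|\cdot|)$ at $a$ gives
$$2\mathcal N(w^{(j)})\le\mathcal N(w^{(j+1)})+\mathcal N(w^{(j-1)}),\qquad j\ge1 .$$
For conjugate exponents $q,q'$, Hölder's inequality gives
$$2\mathcal N(w^{(j)})\le q^{-1}G\bigl(2ja(qs)^{1/H}\bigr)+(q')^{-1}\mathcal F(2q'w).$$
Letting $j\to\infty$ and then $q\downarrow1$, we get $\limsup_j\mathcal N(w^{(j)})/j\le\mathfrak pas^{1/H}$.

The first increment of a convex sequence is at most its asymptotic slope. So $\mathcal N(w^{(1)})\le\mathcal N(w)+\mathfrak pas^{1/H}$. Induction on the number of steps gives $\mathcal N(w)\le\mathfrak p\int w^{1/H}$. Translation invariance proves (3.9) for step functions, and Fatou's lemma extends it to all $w$.

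**Step 3: sharpness for step functions.** Define the deficit $D(w)=\mathfrak p\int w^{1/H}-\mathcal F(w)\ge0$. In Lemma 3.3, the bound (3.9) gives $\Sigma\le2D(w_-)+2D(w_+)$. Thus (3.7) implies
$$D(w)\le(1+2K)\bigl(D(w_-)+D(w_+)\bigr).$$
By (3.2) and Step 1, $D(N^Hs\mathbf 1_A)=o(N)$ for each interval $A$. Finitely many cuts give $D(N^Hu)=o(N)$ for every fixed step function $u\ge0$.

**Step 4: general weights.** Let $\chi$ be a continuous probability density supported in $[-1,1]$. Jensen's inequality and translation invariance give $\mathcal F(N^Hw_n)\ge\mathcal F(N^Hw_n*\chi)$.

The functions $w_n*\chi$ are supported in a fixed interval $A$ and converge uniformly to $w*\chi$. Choose a step function $u$ supported in $A$ with $\varepsilon\le u-w*\chi\le2\varepsilon$ on $A$. For large $n$ we have $2u-w_n*\chi\ge0$. Convexity and (3.9) then give
$$\mathcal F(N^Hw_n*\chi)\ge2\mathcal F(N^Hu)-N\mathfrak p\int(2u-w_n*\chi)^{1/H}.$$
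Apply Step 3, let $\varepsilon\downarrow0$, and let $\chi$ approach the point mass at zero. Together with (3.9), this proves (3.10) for $\sigma_n\equiv1$.

**Step 5: perturbed spectra.** If $\sigma\le\sigma'$, the field with spectral density $\sigma'f_0$ is the sum of independent fields with densities $\sigma f_0$ and $(\sigma'-\sigma)f_0$. The conditional expectation of its Wick power, given the first field, is the Wick power of the first field. By conditional Jensen's inequality, $\mathbb Ee^{-Z^\sigma(w)}$ is nondecreasing in $\sigma$. Hence
$$\mathcal F\bigl((\inf\sigma)^{m/2}w\bigr)\le\log\mathbb Ee^{-Z^\sigma(w)}\le\mathcal F\bigl((\sup\sigma)^{m/2}w\bigr), \tag{3.11}$$
and Step 4 applies to both sides. ∎

Define
$$\lambda=\lambda_{m,\alpha}:=\beta^{-\beta}(\mathfrak p_{m,\alpha}/H)^H. \tag{3.12}$$
Then $\sup_{s\ge0}(sx-\mathfrak ps^{1/H})=(x_+/\lambda)^{1/\beta}$ for every real $x$.

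**Corollary 3.5 (Lower tail).** For nonzero $0\le w\in L^{1/H}$ and all $y>0$,
$$\mathbb P\bigl(Z^\sigma(w)\le-(\sup\sigma)^{m/2}\lambda\|w\|y^\beta\bigr)\le e^{-y}. \tag{3.13}$$
Moreover,
$$\log\mathbb P(Z(w)\le-x)\sim-\Bigl(\frac{x}{\lambda\|w\|}\Bigr)^{1/(1-H)},\qquad x\to\infty .$$

*Proof.* The bound (3.13) follows from (3.9), (3.11) and Chernoff's inequality.

For the lower bound, put $Y=N^{-\beta}Z(w)$. By (3.10), $N^{-1}\log\mathbb Ee^{-NsY}\to\Lambda(s):=\mathfrak p(s\|w\|)^{1/H}$ for $s\ge0$. Given $y<0$, choose $s>0$ with $\Lambda'(s)=-y$. Since $\Lambda$ is differentiable at $s$, Chernoff's inequality shows that $Y\to y$ in probability under the laws with density proportional to $e^{-NsY}$. Changing the measure back gives, for every $\varepsilon>0$,
$$\liminf_{N\to\infty}N^{-1}\log\mathbb P(|Y-y|<\varepsilon)\ge\Lambda(s)+sy=-\bigl(|y|/(\lambda\|w\|)\bigr)^{1/\beta}.$$
Take $N=x^{1/\beta}$ and let $y\uparrow-1$. ∎

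### 3.4. Joint deviations of increments

The next result shows that the costs of negative increments add, and that positive increments of the same size have zero cost.

**Proposition 3.6.** Let $0\le w_n\to w$ in $L^2[0,1]$, with $w>0$ almost everywhere. Let $\sigma_n\to1$ uniformly and $N=N_n\to\infty$. For a partition of $[0,1]$ into intervals $A_1,\dots,A_d$, put
$$Y_{n,i}=N^{-\beta}Z^{\sigma_n}(w_n\mathbf 1_{A_i}),\qquad \mathcal I(y)=\sum_{i=1}^d\Bigl(\frac{(-y_i)_+}{\lambda\|w\mathbf 1_{A_i}\|}\Bigr)^{1/\beta}.$$
Then, for all $y\in\mathbb R^d$ and $\varepsilon>0$,
$$\liminf_{n\to\infty}N^{-1}\log\mathbb P(|Y_n-y|_\infty<\varepsilon)\ge-\mathcal I(y).$$

*Proof.* By (3.10),
$$N^{-1}\log\mathbb Ee^{-Ns\cdot Y_n}\longrightarrow\mathfrak p\sum_i\bigl(s_i\|w\mathbf 1_{A_i}\|\bigr)^{1/H},\qquad s\in[0,\infty)^d .$$
If all $y_i<0$, the change of measure used in Corollary 3.5 proves the claim.

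For general $y$ we also shift the field by $h=N^{\alpha/2}\sum_ib_i\mathbf 1_{A_i}$, with $b\in\mathbb R^d$. Since $\int|\widehat{\mathbf 1}_{A_i}(\xi)|^2|\xi|^{1-\alpha}d\xi<\infty$, the squared Cameron–Martin norm of $h$ is at most $C|b|^2N^\alpha$. The shift changes $Y_{n,i}$ into
$$Y_{n,i}(b_i)=\sum_{k=0}^m\binom mkb_i^{m-k}N^{-\alpha k/2}Z_k^{\sigma_n}(w_n\mathbf 1_{A_i}).$$
This is the Wick binomial formula, which extends from smooth shifts to $h$ by mollification. The Cameron–Martin formula and Hölder's inequality give, for Borel sets $E$ and $q>1$,
$$\mathbb P(Y_n(b)\in E)\le\mathbb P(Y_n\in E)^{1/q}\exp(C_q|b|^2N^\alpha). \tag{3.14}$$

Fix $0<\varepsilon'<\varepsilon$. Put $y_i'=y_i$ if $y_i<0$, and $y'_i=-\varepsilon'$ otherwise. Let $R_0=\mathcal I(y')+1$. By (3.13), there is $C_0$ such that $\mathbb P(Y_{n,i}<-C_0)\le e^{-3R_0N}$ for all $i$ and large $n$. By (3.14) with $q=2$, for each fixed $b_i$ and large $n$,
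$$\mathbb P(Y_{n,i}(b_i)<-C_0)\le e^{-R_0N}.$$

Choose $u>0$ such that $m!\,u^m\int_{A_i}w>2^m\max(C_0,|y_i|)$ for all $i$. Consider the event on which the following hold:

- $|Y_n-y'|_\infty<\varepsilon'$;
- $Y_{n,i}(lu)\ge-C_0$ for all $i$ and $l=0,\dots,m$;
- $|Z_k^{\sigma_n}(w_n\mathbf 1_{A_i})|\le N^m$ for all $i$ and $k$.

By the negative case, the preceding estimate and (F3), its probability is at least $\exp(-N(\mathcal I(y')+o(1)))$.

Work on this event and take $i$ with $y_i\ge0$. The polynomial $Y_{n,i}(\cdot)$ has leading coefficient $\int_{A_i}w_n$, so
$$\sum_{l=0}^m(-1)^{m-l}\binom mlY_{n,i}(lu)=m!\,u^m\int_{A_i}w_n .$$
For large $n$, the choice of $u$ forces $Y_{n,i}(lu)>y_i$ for some $l$. Since $Y_{n,i}(0)<0$, the polynomial takes the value $y_i$ in $[0,mu]$. Its derivative there is $O(N^m)$. Some $b_i\in N^{-m-1}\mathbb Z\cap[0,mu]$ therefore satisfies $|Y_{n,i}(b_i)-y_i|<\varepsilon$. For the remaining coordinates take $b_i=0$.

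The number of possible vectors $b$ is polynomial in $N$. Hence one deterministic $b=b(n)$ satisfies
$$\mathbb P(|Y_n(b)-y|_\infty<\varepsilon)\ge\exp\bigl(-N(\mathcal I(y')+o(1))\bigr).$$
Apply (3.14), note that $N^\alpha=o(N)$, and let $q\downarrow1$ and $\varepsilon'\downarrow0$. ∎

## 4. Reduction of the learning error

From now on, for large $n$, put
$$N=\log\log n,\qquad v_n=na_n\rho(n)^{m/2},\qquad w_n(x)=\frac{a_{\lceil nx\rceil}}{a_n},\qquad w_\kappa(x)=x^{-\kappa},$$
where both weight functions vanish outside $(0,1]$. Since $\kappa<\frac12$, Potter's bounds give $w_n\to w_\kappa$ in $L^2$. Karamata's theorem gives $W_n\sim na_n/(1-\kappa)$; see Bingham, Goldie and Teugels (1987). The sequence $v_n$ is regularly varying with positive index.

We shall also use the elementary estimate
$$\Bigl|\int_{-\pi}^\pi e^{ih\omega}|\omega|^{a-1}d\omega\Bigr|\le C_a(1+|h|)^{-a},\qquad0<a<1. \tag{4.1}$$

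### 4.1. A polynomial Bahadur remainder

The remainder in Moldavskaya (2026b) is controlled on the larger LIL scale. The short side requires a finer estimate.

**Proposition 4.1.** There is $\delta>0$ such that $\Delta_n=-q_0T_n/W_n+O(n^{-\beta-\delta})$ almost surely.

*Proof.* Say that a centered sequence $(Y_t)$ has exponent $\gamma\in(0,\frac12)$ if
$$\mathbb E\Bigl(\sum_{t\le n}b_tY_t\Bigr)^2\le Cn^{1-2\gamma}\sum_{t\le n}b_t^2$$
for all $n$ and all real $b_t$. A covariance bound $C(1+|h|)^{-2\gamma}$ is sufficient for this.

For such a sequence, the Rademacher–Menshov dyadic decomposition bounds $\mathbb E\max_{k\le n}(\sum_{t\le k}a_tY_t)^2$ by $C(\log n)^2n^{-2\gamma}W_n^2$. Borel–Cantelli along powers of two gives, for every $\varepsilon>0$,
$$W_n^{-1}\sum_{t\le n}a_tY_t=O(n^{-\gamma+\varepsilon})\quad\text{a.s.} \tag{4.2}$$
We apply this coordinatewise.

Write $g_t=\mathcal JH_m(X_t)+d_t+u_t$, where $d_t$ is in the $m$th chaos and $u_t$ contains the higher chaoses. By (F2), $H_m(X_t)$ has every exponent below $\beta$, and $u_t$ has an exponent above $\beta$.

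The spectral kernel of $d_t$ is $e^{it\sum\omega_i}(P(\omega)-P(0))\prod\sqrt{f(\omega_i)}$, where $P(\omega)=\sum_{\mathbf j}b_{\mathbf j}e^{-i\mathbf j\cdot\omega}$. For small $\eta>0$,
$$|P(\omega)-P(0)|^2\le C\sum_i|\omega_i|^{2m\eta},\qquad f(\omega_i)\le C|\omega_i|^{\alpha-1-\eta}.$$
Insert these bounds in the variance integral and use (4.1). The variance of $\sum b_td_t$ is then at most $C\sum_{s,t}|b_sb_t|(1+|s-t|)^{-m(\alpha+\eta)}$. So $d_t$ also has an exponent above $\beta$. By (4.2) and (F1), for some $\delta'>0$,
$$\frac{S_n-\mathcal JT_n}{W_n}=O(n^{-\beta-\delta'}),\qquad \frac{S_n}{W_n}=O(n^{-\beta+\varepsilon}),\qquad\Delta_n=O(n^{-\beta+\varepsilon}).$$

After centering, $\nabla^2\ell(\theta_0;\mathbf X_t)$ and $\Xi(\mathbf X_t)$ have every exponent below $\alpha/2$, again by (F2). Together with (L3), this gives $\overline V_n-V=O(n^{-\alpha/2+\varepsilon})$. The result follows from
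$$\Delta_n+\frac{q_0T_n}{W_n}=-(\overline V_n^{-1}-V^{-1})\frac{S_n}{W_n}-V^{-1}\frac{S_n-\mathcal JT_n}{W_n}.\qquad∎$$

### 4.2. Oscillation and frequency localization

**Lemma 4.2.** Let $n_j=\lfloor\exp(j^\gamma)\rfloor$ with $0<\gamma<1$. For each $t\in(0,1]$,
$$\max_{n_j\le n\le n_{j+1}}|T_{\lfloor nt\rfloor}-T_{\lfloor n_jt\rfloor}|=o(v_{n_j})\quad\text{a.s.}$$
In particular, $\max_{k\le n}|T_k-T_{k-1}|=o(v_n)$ almost surely.

*Proof.* For $n\le k<k'\le2n$,
$$\operatorname{Var}(T_{k'}-T_k)\le Ca_n^2(k'-k)\sum_{h=0}^n|\rho(h)|^m\le Cv_n^2\,\frac{k'-k}n .$$
By (F3), $\mathbb E|T_{k'}-T_k|^q\le C_qv_n^q((k'-k)/n)^{q/2}$. For $q>2$, dyadic chaining gives the same bound for the maximal increment over $[k,k']$.

The $q$th moment of the maximum in the statement, divided by $v_{n_j}^q$, is therefore $O(j^{-(1-\gamma)q/2})$. Take $q$ large and apply Borel–Cantelli. The last assertion follows from the case $t=1$ and regular variation of $v_n$. ∎

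On an enlarged probability space, write $X_t=\int_{-\pi}^\pi e^{it\omega}\sqrt{f(\omega)}\,\mathsf W(d\omega)$, where $\mathsf W$ is Hermitian white noise on $\mathbb R$. At sample size $n$, all integrals $Z^\sigma$ are taken with respect to the white noise $\sqrt n\,\mathsf W(d\xi/n)$.

**Lemma 4.3.** There are $K_0<\infty$, functions $\sigma_n\to1$ uniformly, and variables $\widetilde Z_n(t)$ with the following properties. The variables $\widetilde Z_n(t)$ depend only on the restriction of $\mathsf W$ to $\{N^{-K_0}\le n|\omega|\le N^{K_0}\}$. Uniformly in $t\in[0,1]$,
$$\mathbb P\Bigl(\bigl|T_{\lfloor nt\rfloor}/v_n-\widetilde Z_n(t)\bigr|+\bigl|Z^{\sigma_n}(w_n\mathbf 1_{[0,t]})-\widetilde Z_n(t)\bigr|>1\Bigr)\le Ce^{-c'N^2}. \tag{4.3}$$

*Proof.* Choose $\eta>0$ with $2\eta<\alpha$ and $m(\alpha+2\eta)<1$. Put $K_0=2m/\eta$, $M=N^{K_0}$ and $\mathcal B=\{M^{-1}\le|\xi|\le M\}$.

The kernel of $T_{\lfloor nt\rfloor}/v_n$ is $A_{n,t}(\sum\xi_i)\prod\sqrt{f_n(\xi_i)}$, where
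$$f_n(\xi)=\frac{f(\xi/n)}{n\rho(n)}\mathbf 1_{\{|\xi|\le\pi n\}},\qquad A_{n,t}(\xi)=\frac1n\sum_{1\le s\le nt}\frac{a_s}{a_n}e^{is\xi/n}.$$
Let $\sigma_n=f_n/f_0$ on $\mathcal B$ and $\sigma_n=1$ elsewhere. By (P1), (P4) and finitely many applications of (P5), $\sigma_n\to1$ uniformly. Define $\widetilde Z_n(t)$ by restricting the kernel of $Z^{\sigma_n}(w_n\mathbf 1_{[0,t]})$ to $\mathcal B^m$.

The function $A_{n,t}(\xi)$ differs from the Fourier transform of $w_n\mathbf 1_{[0,t]}$ by $O(|\xi|/n+n^{-1/2})$. Also $\int_{\mathcal B}f_n=O(M^\alpha)$. On $\mathcal B^m$, the two kernels are therefore at $L^2$ distance $O(M^{1+\beta}n^{-1/2})$.

Next put $\bar f(\xi)=|\xi|^{\alpha-1}(|\xi|^{2\eta}+|\xi|^{-2\eta})$. Potter's bounds and (P4) give $f_n(\xi)\le C|\xi|^{\alpha-1}\max(|\xi|^\eta,|\xi|^{-\eta})$. Thus $f_n\le C\bar f$ everywhere, and $f_n\le CM^{-\eta}\bar f$ outside $\mathcal B$. By (4.1), the squared norm of the discrete kernel outside $\mathcal B^m$ is at most
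$$\frac{CM^{-\eta}}{n^2}\sum_{s,s'\le n}\frac{a_sa_{s'}}{a_n^2}\Bigl(\frac n{1+|s-s'|}\Bigr)^{m(\alpha+2\eta)}\le CM^{-\eta}\|w_n\|_{L^2}^2 .$$
The function $\sigma_nf_0$ obeys the same two bounds as $f_n$. The corresponding squared norm for the continuous kernel is therefore at most
$$CM^{-\eta}\iint w_n(x)w_n(y)|x-y|^{-m(\alpha+2\eta)}\,dx\,dy\le CM^{-\eta}.$$

Both differences in (4.3) thus belong to the $m$th chaos and have $L^2$ norm $O(N^{-m})$. Apply (F3). ∎

## 5. Exact LIL on the short side

Let $\tau_n\in C[0,1]$ be the linear interpolation of $\tau_n(k/n)=T_k/(v_nN^\beta)$. By Lemma 4.2, it differs from $T_{\lfloor nt\rfloor}/(v_nN^\beta)$ by $o(1)$ uniformly, almost surely.

For a partition $0=t_0<\dots<t_d=1$, let $D\tau_n$ be the vector of increments of $\tau_n$. Let $\mathcal I$ be the function in Proposition 3.6 with $A_i=(t_{i-1},t_i]$ and $w=w_\kappa$.

**Proposition 5.1.** Fix a partition.

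(a) For $u=\sum u_i\mathbf 1_{A_i}\ge0$, almost surely $\liminf_n\int u\,d\tau_n\ge-\lambda\|uw_\kappa\|$.

(b) Almost surely, every $y$ with $\mathcal I(y)\le1$ is a limit point of $D\tau_n$.

*Proof.* Along $n_j=\lfloor\exp(j^\gamma)\rfloor$, with any $\gamma>0$, we have $N\sim\gamma\log j$. The probabilities in (4.3) are summable along this sequence. After division by $N^\beta$, the three variables in (4.3) can therefore be interchanged at the partition points, up to an almost sure $o(1)$.

(a) We may assume $u\ne0$. Fix $b>1$ and choose $\gamma\in(1/b,1)$. By (3.13),
$$\mathbb P\bigl(N^{-\beta}Z^{\sigma_n}(uw_n)\le-\lambda\|uw_\kappa\|b^\beta\bigr)\le e^{-bN(1+o(1))}.$$
This is summable along $n_j$. Lemma 4.2 extends the resulting almost sure bound to all $n$. Let $b\downarrow1$.

(b) First let $\mathcal I(y)<1$, and choose $\gamma>1$ with $\gamma\mathcal I(y)<1$. The ratio $n_{j+1}/n_j$ grows faster than every power of $\log j$. Hence the frequency bands of Lemma 4.3 are disjoint for large $j$, and the vectors $N^{-\beta}D\widetilde Z_{n_j}$ are independent.

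By Proposition 3.6 and (4.3), the $j$th vector lies in any given neighborhood of $y$ with probability at least $j^{-\gamma\mathcal I(y)-o(1)}$. The second Borel–Cantelli lemma shows that $y$ is almost surely a limit point. Finally, the rational points of $\{\mathcal I<1\}$ are dense in $\{\mathcal I\le1\}$, and the set of limit points is closed. ∎

Define
$$s_n=\rho(n)^{m/2}(\log\log n)^{\alpha m/2},\qquad\mathcal U(\kappa)=(1-\kappa)(1-\kappa/H)^{-H}.$$

**Theorem 5.2 (Short-side LIL for the learning error).** Assume (P1)–(P5) and (L1)–(L4). Almost surely, the set of finite limit points of $(\widehat\theta_n-\theta_0)/s_n$ is the ray
$$\bigl\{-xq_0:\ x\ge-\lambda_{m,\alpha}\,\mathcal U(\kappa)\bigr\}.$$
For every $e\in\mathbb R^p$ with $e^\top q_0<0$,
$$\liminf_{n\to\infty}\frac{e^\top(\widehat\theta_n-\theta_0)}{s_n}=-|e^\top q_0|\,\lambda_{m,\alpha}\,\mathcal U(\kappa)\qquad\text{a.s.}$$

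*Proof.* Apply Proposition 5.1 with $d=1$. It shows that $\liminf\tau_n(1)=-\lambda\|w_\kappa\|$ and that every larger number is a limit point.

We have $\|w_\kappa\|=(1-\kappa/H)^{-H}$ and $v_nN^\beta/W_n\sim(1-\kappa)s_n$. The remainder in Proposition 4.1 is $o(s_n)$. Hence
$$\Delta_n/s_n=-(1-\kappa+o(1))\,q_0\,\tau_n(1)+o(1),$$
where the first $o(1)$ is a deterministic scalar. Both assertions follow. ∎

By (P5), $s_n\sim\rho(\lfloor n/\log\log n\rfloor)^{m/2}$. The extreme short-side error at sample size $n$ thus has the order of a typical error at sample size $n/\log\log n$.

## 6. Functional LIL for the learning trajectory

The sequence $\tau_n$ is unbounded, so it is not relatively compact. A one-sided modulus of continuity takes the place of compactness.

**Lemma 6.1.** There is $C<\infty$ such that, almost surely,
$$\limsup_{n\to\infty}\ \sup_{0\le s\le t\le1}\bigl[\tau_n(s)-\tau_n(t)-C(t-s)^{H-1/2}\bigr]\le0 .$$

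*Proof.* Let $n_0=0$ and $n_j=\lfloor\exp\sqrt j\rfloor$ for $j\ge1$. By Hölder's inequality, $\|w_n\mathbf 1_A\|\le C|A|^{H-1/2}$.

At sample size $n_j$, apply (4.3), and apply (3.13) with $y=8N$, to each interval $(n_i/n_j,n_{i'}/n_j]$ with $0\le i<i'\le j$. There are at most $j^2$ such intervals, and each has failure probability $O(j^{-4})$. Almost surely, for large $j$ and all these pairs,
$$T_{n_i}-T_{n_{i'}}\le v_{n_j}\Bigl[CN^\beta\Bigl(\frac{n_{i'}-n_i}{n_j}\Bigr)^{H-1/2}+2\Bigr].$$

Now let $n_{j-1}<n\le n_j$ and $k<k'\le n$. If $[k,k']$ contains a point of the sequence $(n_i)$, round $k$ up and $k'$ down to that sequence. By Lemma 4.2, this changes $T_k-T_{k'}$ by $o(v_n)$, uniformly in $k,k'$. If it contains no such point, the same lemma bounds the whole increment by $o(v_n)$. Since $n/n_j\to1$, the claim follows. ∎

Let $\mathcal S_\kappa$ be the set of all functions
$$\varphi(t)=\varphi^\uparrow(t)-\lambda_{m,\alpha}\int_0^tx^{-\kappa}\zeta(x)\,dx,\qquad0\le t\le1,$$
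where $\varphi^\uparrow$ is continuous and nondecreasing with $\varphi^\uparrow(0)=0$, and
$$\zeta\ge0,\qquad\int_0^1\zeta(x)^{2/(\alpha m)}\,dx\le1 .$$
Let $\mathcal E_n$ be the linear interpolation of $\mathcal E_n(k/n)=W_k(\widehat\theta_k-\theta_0)$, with value zero for $k\le r$.

**Theorem 6.2 (One-sided Strassen law).** Assume (P1)–(P5) and (L1)–(L4). Almost surely, the set of uniform limit points of $\tau_n$ is $\mathcal S_\kappa$, and the set of uniform limit points of $\mathcal E_n/(na_ns_n)$ is $-q_0\mathcal S_\kappa$.

*Proof.* Since $na_ns_n=v_nN^\beta$, Proposition 4.1 gives $\mathcal E_n/(na_ns_n)+q_0\tau_n\to0$ uniformly. It suffices to treat $\tau_n$. We work on an event of probability one on which Lemma 6.1 holds and Proposition 5.1 holds for all rational partitions and coefficients.

Let $\varphi$ be a uniform limit point. Then
$$-\int u\,d\varphi\le\lambda\|uw_\kappa\| \tag{6.1}$$
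for every nonnegative rational step function $u$. Taking indicators of finite unions of intervals shows that $\varphi$ has finite negative variation, and hence finite variation. Bounded approximation with respect to $|d\varphi|+dx$ extends (6.1) to bounded Borel functions $u\ge0$.

Let $\nu$ be the negative part of $d\varphi$. Restricting $u$ to the negative set of a Hahn decomposition gives $\int u\,d\nu\le\lambda\|uw_\kappa\|$. The exponent conjugate to $1/H$ is $1/\beta$. By duality, $d\nu=\lambda w_\kappa\zeta\,dx$ with $\zeta\ge0$ and $\int\zeta^{1/\beta}\le1$. Thus $\varphi\in\mathcal S_\kappa$.

Conversely, let $\varphi\in\mathcal S_\kappa$ and take $t_i=i/d$. Hölder's inequality gives $\mathcal I(D\varphi)\le\int\zeta^{1/\beta}\le1$. By Proposition 5.1(b), along a subsequence $\tau_n(t_i)\to\varphi(t_i)$ for all $i$. For $t_{i-1}\le t\le t_i$, Lemma 6.1 gives
$$\tau_n(t_{i-1})-Cd^{1/2-H}-o(1)\le\tau_n(t)\le\tau_n(t_i)+Cd^{1/2-H}+o(1).$$
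Hence
$$\liminf_n\|\tau_n-\varphi\|_\infty\le Cd^{1/2-H}+\sup_{|t-s|\le1/d}|\varphi(t)-\varphi(s)|.$$
Let $d\to\infty$. ∎

## 7. Optimal weighting and explicit constants

**Corollary 7.1 (Uniform weights are optimal on the short side).** For every even $m$ with $\alpha m<1$, the function $\mathcal U$ has its unique minimum over the admissible exponents at $\kappa=0$, where it equals one.

Among all profiles $0\le w\in L^{1/H}[0,1]$ with $\int w=1$, the constant profile uniquely gives the fastest logarithmic decay of the lower tail of $Z(w)$.

*Proof.* We have
$$\frac d{d\kappa}\log\mathcal U(\kappa)=\frac{\kappa(1-H)}{(1-\kappa)(H-\kappa)},$$
which has the sign of $\kappa$. The second assertion follows from Corollary 3.5, because $\|w\|\ge\int w$ with equality only for constant $w$. ∎

For the larger excursions, Moldavskaya (2026b) proved that the optimal exponent is positive when $m=1$, and found the same numerically for higher ranks. At $m=2$ and $\alpha=0.2$, the reported optimizer $\kappa\approx0.131$ lowers the long-side constant by about $0.2\%$. By the formula for $\mathcal U$, it raises the short-side constant by about $0.27\%$.

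**Proposition 7.2 (Rank two).** For $0<\alpha<\frac12$,
$$\lambda_{2,\alpha}=\frac{4\,\Gamma(1-\alpha)\sin(\pi\alpha/2)}{\alpha^\alpha\bigl[2(1-\alpha)\sin\bigl(\pi\alpha/(1-\alpha)\bigr)\bigr]^{1-\alpha}} .$$

*Proof.* Let $\mu_j$ be the eigenvalues of the kernel $|x-y|^{-\alpha}$ on $[0,1]$. Then $Z(\mathbf 1_{[0,1]})$ has the law of $\sum\mu_j(\eta_j^2-1)$, with independent standard normal $\eta_j$. Moreover,
$$\mu_j\sim\tfrac b2(\pi j)^{\alpha-1},\qquad b=4\Gamma(1-\alpha)\sin(\pi\alpha/2);$$
see Veillette and Taqqu (2013, Section 3).

Put $k(u)=u-\log(1+u)$, which is increasing on $[0,\infty)$. Here $H=1-\alpha$. As $s\to\infty$,
$$\mathcal F(s\mathbf 1_{[0,1]})=\frac12\sum_jk(2s\mu_j)\sim\frac1{2\pi}\int_0^\infty k(sb\,\xi^{-H})\,d\xi=\frac{(sb)^{1/H}}{2\pi}\int_0^\infty\frac{u^{1-1/H}}{1+u}\,du .$$
The last integral equals $\pi/\sin(\pi\alpha/(1-\alpha))$. This identifies $\mathfrak p_{2,\alpha}$, and (3.12) gives the formula. ∎

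For example, $\lambda_{2,1/3}=3\cdot2^{-1/3}\,\Gamma(2/3)\approx3.22$.

## 8. Machine-learning examples

We use the loss $\frac12(\text{response}-\text{prediction})^2$ on a compact interval containing $\theta_0$ in its interior. In each example the loss is quadratic in $\theta$ with polynomial coefficients, and $V=1$, so (L1)–(L4) hold. We assume (P1) and (P3)–(P5). The first two models are taken from Moldavskaya (2026b, Section 7).

**One-step linear prediction.** Predict $X_t$ by $\theta X_{t-1}$, with $\alpha<\frac12$. Then $\theta_0=\rho(1)$, $m=2$ and $\mathcal J=\rho(1)-1$. Theorem 5.2 gives
$$\liminf_{n\to\infty}\frac{\widehat\theta_n-\rho(1)}{\rho(n)(\log\log n)^\alpha}=-(1-\rho(1))\,\lambda_{2,\alpha}\,\mathcal U(\kappa)\qquad\text{a.s.}$$
The envelope of overestimation exceeds that of underestimation by a factor of order $(\log\log n)^{1-\alpha}$.

**Quadratic target.** Fit a constant to $X_t^2$, again with $\alpha<\frac12$. Then $\theta_0=1$, $m=2$ and $\mathcal J=-1$. For uniform weights,
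$$\liminf_{n\to\infty}\frac{n^{-1}\sum_{t\le n}X_t^2-1}{\rho(n)(\log\log n)^\alpha}=-\lambda_{2,\alpha}\qquad\text{a.s.}$$

**A target of rank four.** Fit a constant to $X_t^4-6X_t^2$, with $\alpha<\frac14$. Then $\theta_0=-3$ and $g_t=-H_4(X_t)$, so
$$\liminf_{n\to\infty}\frac{\widehat\theta_n+3}{\rho(n)^2(\log\log n)^{2\alpha}}=-\lambda_{4,\alpha}\,\mathcal U(\kappa)\qquad\text{a.s.}$$

## 9. Discussion

The two sides of an even-rank learning error follow different laws. On the long side, the iterated-logarithm exponent is $m/2$, and the weights enter through a nonlocal variational problem. On the short side, the exponent is $1-H$ at every even rank, and the weights enter only through their $L^{1/H}$ norm.

The right side of (3.9) is the log-Laplace functional of a centered $1/H$-stable Lévy process with only positive jumps. On the logarithmic scale, the lower deviations of an even Hermite process thus agree with those of a process with independent increments. This accounts for the resemblance between Theorem 6.2 and the law of Wichura (1974).

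The results have three limitations. For $m\ge4$, the constant is characterized by (3.12) and $\mathfrak p_{m,\alpha}=\sup_{L>0}G(L)/L$, but we have no closed form. Without (P5), the slowly varying factor should presumably be evaluated at $n/\log\log n$, and we have not proved this. Finally, (3.13) holds at every level for the limiting Hermite integral, but it is not a finite-sample bound for $\widehat\theta_n$.

## References

Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* **22**, 2242–2274.

Barashkov, N. and Gubinelli, M. (2020). A variational method for $\Phi^4_3$. *Duke Math. J.* **169**, 3339–3415.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180**, 225–234.

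Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Ann. Probab.* **26**, 1641–1659.

Dobrushin, R. L. (1979). Gaussian and their subordinated self-similar random generalized fields. *Ann. Probab.* **7**, 1–28.

Eldan, R. and Lee, J. R. (2018). Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.* **167**, 969–993.

Fröhlich, J., Israel, R., Lieb, E. H. and Simon, B. (1978). Phase transitions and reflection positivity. I. *Comm. Math. Phys.* **62**, 1–34.

Guerra, F. (1972). Uniqueness of the vacuum energy density and van Hove phenomenon in the infinite-volume limit for two-dimensional self-coupled Bose fields. *Phys. Rev. Lett.* **28**, 1213–1215.

Guerra, F., Rosen, L. and Simon, B. (1975). The $P(\phi)_2$ Euclidean quantum field theory as classical statistical mechanics. *Ann. of Math.* **101**, 111–259.

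Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Moldavskaya, E. (2026a). Law of the iterated logarithm for weighted sums of functionals of long-memory Gaussian sequences. arXiv:2606.21006.

Moldavskaya, E. (2026b). Weighted empirical risk minimization for machine learning under long-range dependence: Exact pathwise rates and learning-error geometry. arXiv:2609.10767.

Moldavskaya, E. (2026c). Constants in the weighted law of the iterated logarithm under long-range dependence: Hermite rank two. arXiv:2609.30331.

Moldavskaya, E. (2026d). From Hermite chaos to an attractive log-gas: Explicit high-rank limits of iterated-logarithm and tail constants. arXiv:2610.27261.

Mori, T. and Oodaira, H. (1986). The law of the iterated logarithm for self-similar processes represented by multiple Wiener integrals. *Probab. Theory Related Fields* **71**, 367–391.

Mori, T. and Oodaira, H. (1987). The functional iterated logarithm law for stochastic processes represented by multiple Wiener integrals. *Probab. Theory Related Fields* **76**, 299–310.

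Veillette, M. S. and Taqqu, M. S. (2013). Properties and numerical evaluation of the Rosenblatt distribution. *Bernoulli* **19**, 982–1005.

Wichura, M. J. (1974). Functional laws of the iterated logarithm for the partial sums of i.i.d. random variables in the domain of attraction of a completely asymmetric stable law. *Ann. Probab.* **2**, 1108–1138.
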